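# Counting Crossings in Path-Constrained Markov Decision Processes: a short proof of the convergence theorem in its exact form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teichteil-Königsbuch's method for Path-Constrained Markov Decision Processes rests on a convergence theorem: a linear function of the discounted occupation measure tends to the probability of an *until* formula as the discount factor tends to 1. We compute this limit in a few lines, for every policy, assuming only that the formula is undecided in the initial state. The limit is the expected number of steps from undecided states into goal states. It equals the probability of the formula if and only if, almost surely, no such step occurs after the formula is decided. The published statement omits this condition and is false without it. Under the same condition, we prove that the associated linear programs become feasible for strictly feasible problems, and we determine when convergence is uniform over stationary policies.

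## 1 INTRODUCTION

Planning and verification ask different questions about a controlled random system. A planner wants a delivery robot to earn a large discounted reward. A verifier wants a bound on the probability that the robot ever enters a forbidden room. Path-Constrained Markov Decision Processes (PC-MDPs), introduced in [10], put both demands in one optimization problem. They are attacked there by linear programming, after each path probability has been replaced by a discounted substitute.

The main theorem of [10], its Theorem 1, says that the substitute converges to the path probability. The two later theorems of that paper build on it and are stated without proof. Its proof goes through a policy-dependent decomposition of the state space, an invertibility lemma for transient chains, a matrix series and a case analysis.

In this paper, we replace that argument by a count of the steps that enter the goal. The count also shows that **the theorem is false as printed**: a robot that enters the room twice is counted twice. We therefore prove a formula for the limit that holds in all cases. It yields the published conclusion in every instance where that conclusion is true, and it does not need the transience hypothesis of [10].

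Section 2 fixes notation. Section 3 recalls the published statement and discusses earlier arguments. Section 4 gives the proof, which is complete in Section 4.1, and then its consequences. Section 5 presents counterexamples to the published statements, and Section 6 concludes.

## 2 BACKGROUND ON OPTIMIZATION AND VALIDATION

### 2.1 Markov Decision Processes

An MDP has finite sets $S$ of states and $A$ of actions, transition probabilities $T(s,a,s')$, rewards $R(s,a,s')$ and an initial distribution $\alpha$. A policy $\pi$ may randomize and may depend on the history. It is *stationary* if it always plays $a$ in $s$ with a fixed probability $\pi(s,a)$.

We write $\Pr$ for the law of the trajectory $s_0,a_0,s_1,\dots$ under $\alpha$ and $\pi$. For $0<\gamma<1$, the expected discounted reward is denoted by $V^\pi_\gamma$, and the *occupation measure* [1] is

$$\mu^\pi_\gamma(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).\tag{1}$$

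### 2.2 Until formulas

An unbounded until formula of the logic PCTL [6] is given by two sets $F,G\subseteq S$. A trajectory satisfies it if, for some $k$, we have $s_k\in G$ and $s_j\in F$ for all $j<k$. Let $P^\pi$ be the probability of this event.

Put $C=F\setminus G$. The formula is undecided as long as the trajectory stays in $C$. It is satisfied exactly when the trajectory has a first state outside $C$ and this state lies in $G$. As in [10], **we assume throughout that $\alpha$ is supported on $C$**.

## 3 THE CONVERGENCE PROBLEM

### 3.1 The published statement

The discounted substitute for $P^\pi$ is

$$D^\pi(\gamma)=\frac1{1-\gamma}\sum_{s\in C,\ a\in A}\mu^\pi_\gamma(s,a)\sum_{s'\in G}T(s,a,s').\tag{2}$$

Theorem 1 of [10] asserts that $D^\pi(\gamma)\to P^\pi$ as $\gamma\to1$, for stationary $\pi$, under the following hypothesis, which includes the case $F=S$:

> **(T)** No transition of positive probability leads from $S\setminus F$ into $F$.

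Let $Q$ be the transition matrix of $\pi$ restricted to $C$. The published argument identifies $Q^t(s,s')$ with $\Pr(s_t=s'\mid s_0=s)$ for $s,s'\in C$; see the first line of the proof of Proposition 1 there. But $Q^t$ counts only the paths that stay in $C$. The identification thus assumes that trajectories never return to $C$, which (T) does not ensure. The condition we obtain below is weaker than this implicit assumption, and it is necessary.

### 3.2 Relations to other arguments

We know of no other published proof for the expression (2), but both ingredients of ours are known.

The first is that $E[\gamma^\tau]\to\Pr(\tau<\infty)$ for a hitting time $\tau$. This is standard. It appears in Proposition 1 of Krakovna et al. [7], and Xue and Ong [12] use its reach-avoid form. It concerns a quantity that is stopped at $\tau$ by definition, whereas (2) is not stopped.

The second is that the probability of reaching an absorbing target equals the expected flow into it. This underlies the linear program of Etessami et al. [5]. Asadi et al. [2, Appendix C.1] justify it by observing that a trajectory crosses into such a target at most once, which is the argument closest to ours. These works use undiscounted visit counts, which must be finite.

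We apply the count directly to (2). We then need no stopped chain, no absorbing target and no finiteness argument, and we obtain the error term as well.

The consequences in Sections 4.2 and 4.3 use further known ideas: the product construction [5, 11], the flow description of occupation measures [1], end components [4], and the usual exit-time estimate for proper policies (see [3]). Policies that leave a loop with tiny probability occur in [8, 9], where they are near-optimal for problems that may have no optimal policy.

## 4 PROVING CONVERGENCE

### 4.1 Counting crossings

A *crossing* is a step from $C$ into $G$. It is *late* if the trajectory has already left $C$ at an earlier time. Let $L\in\{0,1,\dots,\infty\}$ be the number of late crossings.

**Theorem 1.** *Let $F,G\subseteq S$, let $\alpha$ be supported on $C=F\setminus G$, and let $\pi$ be any policy. As $\gamma$ increases to 1, $D^\pi(\gamma)$ is nondecreasing and*

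$$\lim_{\gamma\to1}D^\pi(\gamma)=P^\pi+E[L].$$

*In particular, the limit is $P^\pi$ if and only if there is almost surely no late crossing.*

*Proof.* Let $q_t=\Pr(s_t\in C,\ s_{t+1}\in G)$. Since $\Pr(s_t=s,a_t=a)\,T(s,a,s')=\Pr(s_t=s,a_t=a,s_{t+1}=s')$, substituting (1) into (2) gives

$$D^\pi(\gamma)=\sum_{t\ge0}\gamma^tq_t.\tag{3}$$

This sum is nondecreasing in $\gamma$, and for every $k$ it lies between $\gamma^k\sum_{t\le k}q_t$ and $\sum_tq_t$. So it tends to $\sum_tq_t$, the expected number of crossings. A trajectory has exactly one crossing that is not late if it satisfies the formula, and none otherwise. Hence this expectation is $P^\pi+E[L]$. □

### 4.2 When the limit is the PCTL probability

In the setting of [10], the condition takes a simpler form.

**Corollary 1.** *Assume (T). Then $D^\pi(\gamma)\to P^\pi$ if and only if there is almost surely at most one crossing. This holds for every policy if no transition leads from $F\cap G$ into $C$, for instance if $G$ is absorbing or disjoint from $F$.*

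*Proof.* A second crossing is always late. Conversely, by (T), all states before a late crossing lie in $F$ almost surely. The first exit from $C$ then lands in $F\setminus C\subseteq G$, so it is an earlier crossing. Finally, the last hypothesis and (T) together forbid any return to $C$. □

**Remark 1.** For any MDP and $n$ formulas, late crossings can be removed by the standard product construction. For the $i$-th formula, add to the state a bit recording whether $s_0,\dots,s_t$ all lie in $C_i$. Replace $F_i$ by the set of states over $C_i$ where this bit is set, and keep $G_i$. The probability of each formula is unchanged, and the new undecided sets are never re-entered. Thus convergence holds for every policy on the enlarged MDP, without (T). The enlarged MDP has at most $2^n|S|$ states, and its stationary policies use $n$ bits of memory in the original one.

### 4.3 Consequences for linear programming

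We now turn to Theorem 2 of [10]. Nothing in this subsection is needed for Theorem 1.

A PC-MDP has $n$ formulas $(F_i,G_i)$, each with a lower or an upper bound $p_i$ on its probability $P_i^\pi$. One maximizes $V^\pi_\gamma$ over the stationary policies that meet these bounds. The program $\mathbf{LP}_\gamma$ of [10] has variables $\mu(s,a)\ge0$ satisfying

$$\sum_a\mu(s,a)=(1-\gamma)\alpha(s)+\gamma\sum_{s',a}\mu(s',a)T(s',a,s)\qquad(s\in S).\tag{4}$$

It imposes each bound $p_i$ on the corresponding expression (2), and it maximizes $\sum_{s,a,s'}\mu(s,a)T(s,a,s')R(s,a,s')$. We take its inequalities to be non-strict, so that a feasible program has an optimum.

**Lemma 1** (classical, see [1])**.** *The nonnegative solutions of (4) are exactly the measures $\mu_\gamma^\pi$ with $\pi$ stationary.*

*Proof.* Separating the term $t=0$ in (1) gives (4). Conversely, given a solution $\mu$, put $\nu(s)=\sum_a\mu(s,a)$ and choose a stationary $\pi$ with $\mu(s,a)=\nu(s)\pi(s,a)$. If $T^\pi$ is its transition matrix, (4) reads $\nu=(1-\gamma)\alpha+\gamma\nu T^\pi$. Iterating gives $\nu=(1-\gamma)\sum_t\gamma^t\alpha(T^\pi)^t$, so $\mu=\mu^\pi_\gamma$. □

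The objective at $\mu_\gamma^\pi$ equals $(1-\gamma)V_\gamma^\pi$. So $\mathbf{LP}_\gamma$ is the PC-MDP with each $P_i^\pi$ replaced by $D_i^\pi(\gamma)$.

Call $x_0,\dots,x_k$ a *winning path* for formula $i$ if $\alpha(x_0)>0$, the states $x_0,\dots,x_{k-1}$ lie in $C_i$, the state $x_k$ lies in $G_i$, and each step has positive probability under some action. Let $X_i$ be the set of states of $C_i$ that lie on winning paths.

A *trap* is a nonempty set $Z$ of states, each of which has an action that stays in $Z$ with probability 1. Let $\eta$ be the smallest positive transition probability, and put $K_i=|X_i|\,\eta^{-|X_i|}$.

**Theorem 2.** *Assume that $\alpha$ is supported on $\bigcap_iC_i$ and that, for every formula and every stationary policy, there is almost surely no late crossing.*

*(i) If some stationary policy meets all bounds strictly, then $\mathbf{LP}_\gamma$ is feasible for all $\gamma$ close enough to 1.*

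*(ii) The convergence $D_i^\pi(\gamma)\to P_i^\pi$ is uniform over stationary policies if and only if $X_i$ contains no trap. In that case, every stationary $\pi$ satisfies*

$$0\le P_i^\pi-D_i^\pi(\gamma)\le(1-\gamma)K_i.$$

*(iii) Suppose that no $X_i$ contains a trap, that $(1-\gamma)\max_iK_i\le\epsilon$, and that $\pi^*$ is the policy of an optimal solution of $\mathbf{LP}_\gamma$. Then $P_i^{\pi^*}\ge p_i$ for the lower bounds and $P_i^{\pi^*}\le p_i+\epsilon$ for the upper bounds. Moreover, $V_\gamma^{\pi^*}\ge V_\gamma^\pi$ for every stationary $\pi$ that has $P_i^\pi\ge p_i+\epsilon$ for the lower bounds and $P_i^\pi\le p_i$ for the upper bounds.*

*Proof.* (i) Apply Theorem 1 to the given policy. Its finitely many strict inequalities remain true for $D_i^\pi(\gamma)$ when $\gamma$ is close to 1.

(ii) We drop the index $i$. Since no crossing is late, the events $\{s_t\in C,\ s_{t+1}\in G\}$ are almost surely disjoint, and their probabilities $q_t$ sum to $P^\pi$. By (3),

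$$P^\pi-D^\pi(\gamma)=\sum_{t\ge0}(1-\gamma^t)q_t.\tag{5}$$

*Suppose that $X$ contains no trap*, and let $m=|X|$. If $m=0$, all $q_t$ vanish. Otherwise, every nonempty $Y\subseteq X$ has a state from which every action leaves $Y$ with probability at least $\eta$. Removing such states one at a time lists $X$ as $y_1,\dots,y_m$. From $y_j$, every action leads with probability at least $\eta$ to a state of smaller index or out of $X$. So, whatever the past, the trajectory leaves $X$ within $m$ steps with probability at least $\eta^m$. The first time $\sigma$ outside $X$ therefore satisfies

$$E[\sigma]\le m\sum_{k\ge0}(1-\eta^m)^k=K.$$

A crossing at time $t$ almost surely ends a winning path, and so forces $\sigma>t$. As $1-\gamma^t\le(1-\gamma)t$, the sum (5) is at most $(1-\gamma)\sum_ttq_t\le(1-\gamma)K$.

*Suppose that $X$ contains a trap.* Take a minimal one $Z$, and fix for each $s\in Z$ an action $a(s)$ that stays in $Z$. The resulting chain on $Z$ is irreducible, because the states it can reach from any given state form a trap. Choose a winning path that meets $Z$. Let $z$ be its last state in $Z$, and let $b$ be an action that allows its next step. That step leaves $Z$, so $b\ne a(z)$.

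For $0<\delta<1$, let $\pi_\delta$ play uniformly outside $Z$ and play $a(s)$ in $Z$, except that it plays $b$ in $z$ with probability $\delta$. Consider the trajectories that do the following in order:

1. follow the chosen path up to its first state in $Z$;
2. stay in $Z$ until they play $b$ in $z$;
3. follow the part of the path after its last visit to $z$.

By irreducibility, stage 2 is completed almost surely once it has begun. Stages 1 and 3 have positive probabilities that do not depend on $\delta$. These trajectories therefore have a probability $c>0$ independent of $\delta$, and they cross no earlier than they play $b$ in $z$.

The probability of playing $b$ in $z$ before time $k$ is at most $k\delta$. Hence $\sum_{t\ge k}q_t\ge c-k\delta$, and (5) is at least $(1-\gamma^k)(c-k\delta)$. Letting $\delta\to0$ and then $k\to\infty$ shows that the supremum of (5) over stationary policies is at least $c$, for every $\gamma<1$.

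(iii) By (ii), $D_i^\pi(\gamma)\le P_i^\pi\le D_i^\pi(\gamma)+\epsilon$ for all stationary $\pi$. This gives the bounds for $\pi^*$. It also shows that each comparison policy $\pi$ is feasible for $\mathbf{LP}_\gamma$, so its value is at most that of $\pi^*$. □

## 5 COUNTEREXAMPLES

Three small MDPs show why our statements differ from those of [10]. In each of them $F=S$, so (T) holds, and $G=\{y\}$. Rewards that are not mentioned are 0.

**Example 1: late crossings.** There are two states and one action. The trajectory starts in $x$ and alternates between $x$ and $y$. Then $P=1$, while

$$D(\gamma)=1+\gamma^2+\gamma^4+\dots=\frac1{1-\gamma^2}\longrightarrow\infty.$$

This refutes Theorem 1 of [10] as printed.

Now add a new initial state that moves, with probability $1/2$ each, to $x$ or to a new absorbing state. The constraint $P<3/4$ holds, since $P=1/2$. But $D(\gamma)=\gamma/(2-2\gamma^2)$, so $\mathbf{LP}_\gamma$ is infeasible for $\gamma$ close to 1. Hence Theorem 2(i) of [10] also needs an additional hypothesis.

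**Example 2: a trap.** The initial state is $x$, and $y$ is absorbing, so no crossing is late. In $x$, the action *wait* stays in $x$, and the action *go* moves to $y$ with reward 1. If *go* has probability $\delta$, then

$$V_\gamma=D(\gamma)=\frac{\delta}{1-\gamma+\gamma\delta},\qquad P=\begin{cases}1&\text{if }\delta>0,\\0&\text{if }\delta=0.\end{cases}$$

Thus $\sup_\delta\,(P-D(\gamma))=1$ for every $\gamma<1$. This refutes the uniform convergence asserted in Theorem 2(ii) of [10], where we read the misprint $\gamma_2<2$ as $\gamma_2<1$.

Impose $P<1/2$, which $\delta=0$ satisfies. For every $\gamma$, the unique optimum of $\mathbf{LP}_\gamma$ has $\delta=(1-\gamma)/(2-\gamma)$, and hence $P=1$. It violates the bound by $1/2$, contrary to Theorem 2(iii) of [10]. The iterative algorithm of [10] raises $\gamma$ until the optimum meets the true constraints. Without an iteration limit, it never stops on this feasible problem, contrary to Theorem 3 there.

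Keeping the inequality strict in $\mathbf{LP}_\gamma$ does not help. The program then has no optimum, and every feasible point of positive value still has $P=1$.

**Example 3: no late crossing and no trap in $X$.** In the initial state, one action earns 1 and leads to $x$, from which the next step goes to the absorbing state $y$. The other action leads to an absorbing state outside $G$. If the first action has probability $\delta$, then $V_\gamma=P=\delta$ and $D(\gamma)=\gamma\delta$. With the upper bound $1/2$, the program selects $\delta=\min\{1,1/(2\gamma)\}>1/2$. So the tolerance on upper bounds in our Theorem 2(iii) cannot be dropped.

## 6 CONCLUSION AND PERSPECTIVES

The discounted constraint of a PC-MDP is the generating function of its crossings. This observation gives its limit without any structure theory of Markov chains, and shows that the limit is the PCTL probability exactly when late crossings have probability zero. When this holds for all stationary policies, uniform convergence is equivalent to the absence of traps among the states on winning paths.

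Late crossings can always be removed by adding memory, but traps are a separate obstacle. In Example 2, no choice of discount factor makes the optimum of the linear program safe. A natural next step is to combine the discounted objective with the undiscounted flow constraints of [5].
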